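# Consensus rounds needed by the distributed proximal gradient algorithm to avoid saddle points over time-varying networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how many consensus rounds per iteration keep a strict saddle point unstable for the multi-step distributed proximal gradient algorithm. On a fixed network with positive definite weights, one round is enough. We show that on undirected time-varying networks no dimension-free number is enough, however small the constant step-size is. Let $p$ be the active dimension of the saddle, let each round contract disagreement by a factor $\sigma$, and let the consensus weights repeat every $N\le\infty$ iterations. Then

$$\frac{\log\min\{p,\;N+\log p\}}{\log(1/\sigma)}+O(1)$$

rounds are necessary and sufficient to exclude attracting saddles with a prescribed small negative curvature. We also determine, up to absolute constants, the largest negative curvature of an attracting saddle. It is logarithmic in $p$ for short periods and linear in $p$ for long periods, and we locate the transition up to a constant factor.

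## I. Introduction

Many learning and estimation tasks ask a network of agents to minimize an average of private non-convex costs plus a common convex regularizer. Jiang, Zeng, Sun and Chen [1] treat this problem over time-varying graphs, using the multi-step consensus scheme of Chen and Ozdaglar [2]. Iteration $k$ consists of a gradient step, $k$ rounds of averaging and a proximal step. The step-size is constant and independent of the network, and the guarantee concerns first-order criticality. The authors acknowledge the cost of the growing consensus stage, and point to periodic networks as a case where it is easier to carry out. This suggests a second-order question: *how short can the consensus stage be before saddle points become attractors, and does the period of the network matter?*

Centralized gradient descent avoids strict saddles from almost every initial point [3]. This principle has been extended to proximal methods [4] and to non-autonomous iterations such as gradient descent with vanishing step-sizes [5].

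For distributed methods, Daneshmand, Scutari and Kungurtsev [6] prove second-order guarantees for decentralized gradient descent and gradient tracking. Related results cover distributed gradient flow [7] and methods driven by gradient noise [8]. The closest work is that of Iakovidou and Wei [9], who study the smooth version of the algorithm of [1] with a fixed number of rounds. They construct a Lyapunov function and show that its strict saddles are almost surely avoided. All of these works use a fixed network, and the Lyapunov function of [9] relies on a single symmetric positive definite weight matrix. We know of no earlier bound on the number of rounds needed when the weights vary.

The contributions are as follows. Write $\theta=\alpha L$ for the normalized step-size, $\rho$ for the contraction factor of a whole consensus stage, and $\tau=\rho/(1-\rho)$.

- We find the largest negative curvature, relative to $L$, at which a saddle can be exponentially stable. Up to absolute constants it equals
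$$\min\{1,\theta\tau\log p\}\ \text{ if } N\le \frac{c}{\theta^2\tau},\qquad \min\{1,\theta\tau p\}\ \text{ if } N\ge \frac{C}{\theta^2\tau}.$$
This yields the number of rounds up to an additive constant. For an $l_1$ regularizer, $p$ is the size of the support. The lower bounds use complete undirected graphs in which only the weights change.
- For the growing schedule of [1], every nondegenerate strict saddle is eventually unstable. In the smooth case with invertible weights, strict saddles are avoided from almost every initial point. Invertibility cannot be dropped: under all assumptions of [1], a whole ball of initial points can land on a strict local maximizer of every local cost.

Several tools are classical. The logarithm, and the use of a Hilbert-type matrix to attain it, come from Kahan's work on nearly Hermitian matrices [10]. Lowering the top Lyapunov exponent by rotating or exchanging directions is a known mechanism [11], [12]. So is the fact that products of positive definite matrices can rotate [13]. Our task is to produce these effects using only symmetric Hessians and symmetric averaging, and to match them with upper bounds.

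Section II collects preliminaries and Section III states the problem. Section IV proves the main results. Section V gives the example with a local maximizer, and Section VI concludes.

## II. Preliminaries

### A. Mathematical notations

A prime denotes the transpose or real adjoint, and $\|\cdot\|$ is the Euclidean norm or its operator norm. Put $J=\frac1m\mathbf 1\mathbf 1'$ and $\lg p=\lceil\log_2p\rceil$. An $m\times m$ matrix acts on $\xi=(\xi_1,\dots,\xi_m)\in(\mathbb R^p)^m$ through the agent index. This space carries the norm $\|\xi\|^2=\frac1m\sum_i\|\xi_i\|^2$.

For a square matrix $X$, let $X^{\rm s}$ and $X^{\rm a}$ be its Hermitian and skew-Hermitian parts, and define $\Gamma(X)_{jl}=\operatorname{sgn}(l-j)X_{jl}$.

### B. Proximal operator

Let $\operatorname{prox}_{\alpha,h}(v)=\arg\min_x\{h(x)+\|x-v\|^2/(2\alpha)\}$, where $h$ is proper, convex and polyhedral. Fix $x^*\in\operatorname{dom}h$. Let the columns of $U\in\mathbb R^{n\times p}$ be an orthonormal basis of the orthogonal complement of the subspace parallel to $\partial h(x^*)$. We call $p$ the *active dimension*. It equals $n$ if $h=0$, and the number of nonzero entries of $x^*$ if $h$ is a positive multiple of the $l_1$ norm.

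**Proposition 2.1.** *Let $w^*\in\operatorname{ri}\partial h(x^*)$ and $v^*=x^*+\alpha w^*$. For $v$ near $v^*$,*
$$\operatorname{prox}_{\alpha,h}(v)=x^*+UU'(v-v^*).$$

*Proof.* For small $d$ we have $h(x^*+d)=h(x^*)+\sup_{w\in\partial h(x^*)}\langle w,d\rangle$. If $d$ lies in the range of $U$, all these inner products agree, so $\partial h(x^*+d)=\partial h(x^*)$. For $d=UU'(v-v^*)$, the vector
$$(v-x^*-d)/\alpha=w^*+(I-UU')(v-v^*)/\alpha$$
belongs to this set. ∎

### C. Two matrix inequalities

**Lemma 2.1** (after Kahan [10]). *Let $X,E$ be $p\times p$ matrices and let $H$ be a Hermitian $p\times p$ matrix.*

*(a) $\|\Gamma(X)\|\le(\lg p)\|X\|$.*

*(b) Some eigenvalue of $H+E$ has real part at least $\lambda_{\max}(H)-(1+\lg p)\|E\|$.*

*Proof.* Split the indices into two consecutive halves. The two off-diagonal blocks of $\Gamma(X)$ together have norm at most $\|X\|$, and induction on the diagonal blocks gives (a).

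For (b), choose an orthonormal basis in which $Z=H+E$ is upper triangular. Then $Z^{\rm s}=\operatorname{Re}\operatorname{diag}Z+\Gamma(Z^{\rm a})$. Hence $H=\operatorname{Re}\operatorname{diag}Z+\Gamma(E^{\rm a})-E^{\rm s}$, and (a) applies. ∎

**Lemma 2.2** (Bhatia, Davis and McIntosh [14]). *There is an absolute constant $C_0$ with the following property. If $P$ and $Q$ are normal matrices whose spectra are at distance at least $d>0$, then $XQ-PX=Y$ has a unique solution, and $\|X\|\le C_0\|Y\|/d$.*

## III. Problem Description and Distributed Solver

The agents minimize $f=g+h$ on $\mathbb R^n$, where $g=\frac1m\sum_{i=1}^mg_i$. Let $A(t)$ be the weight matrix of communication round $t$. Iteration $k$ uses the next $r_k$ rounds, and $W_k=[\lambda_{ij,k}]$ denotes the product of their matrices. For $k\ge1$, the algorithm is

$$v_{i,k}=\sum_{j=1}^m\lambda_{ij,k}\big(x_{j,k-1}-\alpha\nabla g_j(x_{j,k-1})\big),\qquad x_{i,k}=\operatorname{prox}_{\alpha,h}(v_{i,k}).\tag{1}$$

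The schedule of [1] is $r_k=k$. The next two assumptions hold throughout.

**Assumption 3.1.** Each $g_i$ is $C^2$ with $\|\nabla^2g_i\|\le L$. The function $h$ is proper, convex and polyhedral, and $\theta=\alpha L\in(0,1)$.

**Assumption 3.2.** Each $A(t)$ is symmetric and doubly stochastic. Its diagonal entries and its positive entries are at least some $\eta>0$. For some $B$, the union of any $B$ consecutive graphs is connected.

Under Assumption 3.2, $r_k\to\infty$ implies $\|W_k-J\|\to0$ [15, Proposition 1].

A critical point $x^*$ is *nondegenerate* if $-\nabla g(x^*)\in\operatorname{ri}\partial h(x^*)$. This is automatic when $h=0$. Such a point is a *strict saddle* if $p\ge1$ and
$$\mu:=-\lambda_{\min}\big(U'\nabla^2g(x^*)U\big)>0 .$$
Note that $\mu\le L$.

The point is *shared* if $\nabla g_i(x^*)=\nabla g(x^*)$ for all $i$. A shared critical point is a fixed point of (1) for all weights, so a short consensus stage causes no bias there. We say that it *attracts* if, for some $b>0$ and $q\in(0,1)$, all initial points near $x^*$ satisfy
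$$\max_i\|x_{i,k}-x^*\|\le bq^k\max_i\|x_{i,0}-x^*\|\qquad(k\ge0).$$

Now fix $p$, $\theta$, a factor $\sigma\in(0,1)$ and a constant schedule $r_k=r$. Put
$$\rho=\sigma^r,\qquad\tau=\frac{\rho}{1-\rho}.$$
Define $\mathcal K_N$ as the supremum of $\mu/L$ over all instances in which a shared strict saddle of active dimension $p$ attracts, subject to
$$\|A(t)-J\|\le\sigma\ \text{ for all }t,\qquad W_{k+N}=W_k\ \text{ for all }k.$$
For $N=\infty$ the second condition is omitted. Our problem is to determine $\mathcal K_N$.

**Remark 3.1.** If $A(t)$ has period $N$, then $W_{k+N}=W_k$ for every $r$. The upper bounds below use $\sigma$ only through $\|W_k-J\|\le\rho$, so they also apply when individual graphs are disconnected.

## IV. Main Result

We first describe (1) near a nondegenerate critical point. Set
$$v^*=x^*-\alpha\nabla g(x^*),\qquad D_i=I-\alpha U'\nabla^2g_i(x^*)U,\qquad \bar D=\frac1m\sum_iD_i,$$
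and $D=\operatorname{diag}(D_1,\dots,D_m)$. Then $\bar D\succ0$ and $\lambda_{\max}(\bar D)=1+\alpha\mu$. The relevant linear recursion is

$$\xi_k=W_kD\,\xi_{k-1}.\tag{2}$$

Split $\xi$ orthogonally into its mean $y\in\mathbb R^p$ and its zero-mean part $z$. Then (2) reads

$$y_k=\bar Dy_{k-1}+F'z_{k-1},\qquad z_k=R_k(Fy_{k-1}+D_\perp z_{k-1}).\tag{3}$$

Here $(Fy)_i=(D_i-\bar D)y$, while $D_\perp$ and $R_k$ are the compressions of $D$ and $W_k$ to the zero-mean subspace. In particular,

$$\|F\|\le\theta,\qquad\|D_\perp-I\|\le\|D-I\|\le\theta,\qquad\|R_k\|=\|W_k-J\|.\tag{4}$$

**Lemma 4.1.** *Let $V$ be a small closed ball centered at $v^*$, and put $\xi_{i,k}=U'(v_{i,k}-v^*)$. As long as two trajectories have all $v_{i,k}$ in $V$, the difference of their $\xi$-coordinates obeys (2), with $D$ replaced by symmetric block diagonal matrices $D^{(k)}$. These satisfy $\|D^{(k)}-I\|\le\theta$ and tend to $D$ uniformly as $V$ shrinks.*

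*Proof.* Proposition 2.1 gives $x_{i,k}=x^*+U\xi_{i,k}$. Hence
$$\xi_{i,k}=\sum_j\lambda_{ij,k}\Big(\xi_{j,k-1}-\alpha U'\big[\nabla g_j(x^*+U\xi_{j,k-1})-\nabla g(x^*)\big]\Big).$$
Subtract two such identities and integrate the Hessians along segments. ∎

Conversely, linear examples can be turned into optimization problems.

**Lemma 4.2.** *Fix $h$ and a point $x^*$ of active dimension $p$. Let $D_1,\dots,D_m$ be symmetric $p\times p$ matrices with $\|D_i-I\|\le\theta/2$. There are costs satisfying Assumption 3.1 such that:*

*(a) the gradients are bounded, $f$ has a minimizer, and $x^*$ is a shared nondegenerate critical point;*

*(b) near $x^*$, iteration (1) is exactly (2) in the coordinates $\xi_{i,k}=U'(x_{i,k}-x^*)$, and $x_{i,k}=x^*+U\xi_{i,k}$ for $k\ge1$.*

*If $h=0$, the neighborhood in (b) can be any prescribed ball.*

*Proof.* Choose $w^*\in\operatorname{ri}\partial h(x^*)$ and spectral decompositions $(I-D_i)/\alpha=\sum_jd_{ij}u_{ij}u_{ij}'$, so that $|d_{ij}|\le L/2$. Define
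$$g_i(x)=-\langle w^*,x\rangle+\sum_jd_{ij}\,\psi\big(\langle Uu_{ij},x-x^*\rangle\big)+\tfrac L2\varphi(x-x^*).$$
Here $\psi$ is a bounded $C^2$ function with bounded derivative, $|\psi''|\le1$, and $\psi(t)=t^2/2$ near $0$. The function $\varphi$ is $C^2$ and coercive, vanishes near $0$, has bounded gradient, and satisfies $\|\nabla^2\varphi\|\le1$. By dilation, both neighborhoods of $0$ can be made arbitrarily large.

Since $h-\langle w^*,\cdot\rangle$ is bounded below, $f$ is coercive. The other claims follow by differentiation and Proposition 2.1. ∎

### A. Upper bounds

The first bound allows arbitrary switching and does not require a shared saddle.

**Proposition 4.1.** *Let $x^*$ be a strict saddle with $\mu\ge5\theta\tau pL$. There is a closed ball $V$ centered at $v^*$ with the following property. If $\|W_k-J\|\le\rho$ for all $k>k_0$, then the states $(v_{i,k_0})_i$ whose trajectories stay in $V^m$ for all $k\ge k_0$ form a Lebesgue null set. In particular, if $k_0=0$, then $x^*$ does not attract.*

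*Proof.* Put $d=\alpha\mu/(2p)$. The interval $(1,1+\alpha\mu)$ contains at most $p-1$ eigenvalues of $\bar D$. It therefore contains a point $\lambda$ at distance at least $d$ from the spectrum. Write $y=y^++y^-$ for the spectral components above and below $\lambda$.

Let $\kappa=4d/(5\theta)=2\mu/(5pL)$. Then $2\theta\tau\le\kappa\le2/5$. Choose $V$ in Lemma 4.1 so that $\|D^{(k)}-D\|\le d/10$.

Suppose that the difference of two trajectories staying in $V^m$ lies, at some time, in the cone
$$\|y^-\|\le\|y^+\|,\qquad\|z\|\le\kappa\|y^+\|.$$
The next mean differs from $\bar Dy$ by at most $(\sqrt2d/10+\theta\kappa)\|y^+\|\le d\|y^+\|$. Thus
$$\|y^+_{\rm new}\|\ge\lambda\|y^+\|\ge\|y^-_{\rm new}\|.$$
Since $2\rho\theta\le(1-\rho)\kappa$, we also have
$$\|z_{\rm new}\|\le\rho\big(\sqrt2\theta+(1+\theta)\kappa\big)\|y^+\|\le(2\rho\theta+\rho\kappa)\|y^+\|\le\kappa\|y^+\|.$$
The cone is therefore invariant, and a nonzero difference in it grows without bound. This is impossible in $V^m$.

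Let $u$ be a top eigenvector of $\bar D$. The set in the statement is closed, and it meets each line with direction $(Uu,\dots,Uu)$ at most once. By Fubini's theorem it is null. If $x^*$ attracted and $k_0=0$, this set would contain a neighborhood of $(v^*,\dots,v^*)$. ∎

For short periods, the factor $p$ improves to a logarithm. The proof reduces (3) to a time-invariant system on $\mathbb R^p$, with estimates independent of $m$ and $p$.

**Proposition 4.2.** *Let $p\ge2$ and $\theta\le1/2$. Suppose that $\|W_k-J\|\le\rho$ and $W_{k+N}=W_k$ for all $k$, and that $12C_0N\theta^2\tau\le1$. Then every attracting shared strict saddle satisfies $\mu/L\le20\,\theta\tau\lg p$.*

*Proof.* Put $\omega=\theta\tau$. We may assume $\omega\le1/20$, since $\mu\le L$. Differentiating the attraction estimate at the fixed point shows that all solutions of (3) tend to zero.

*Step 1: eliminating the disagreement.* The recursion (3) carries the relation $z_{k-1}=X_{k-1}y_{k-1}$ to $z_k=X_ky_k$, where
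$$X_k=R_k(F+D_\perp X_{k-1})(\bar D+F'X_{k-1})^{-1}.\tag{5}$$
By (4), this map preserves the ball $\|X\|\le\kappa$ provided that
$$\rho\big(\theta+(1+\theta)\kappa\big)\le\kappa(1-\theta-\theta\kappa).$$
After rearranging and dividing by $1-\rho$, the condition becomes
$$\omega+(\theta+\omega)\kappa^2\le\kappa(1-\theta-2\omega).$$
For $\kappa=4\omega$, the left side is at most $1.44\omega$ and the right side is at least $1.6\omega$. Brouwer's theorem, applied to $N$ steps of (5), gives an $N$-periodic solution in this ball. Consequently all solutions of
$$y_k=(\bar D+E_k)y_{k-1},\qquad E_k=F'X_{k-1},\qquad\|E_k\|\le\varepsilon:=4\theta\omega,\tag{6}$$
tend to zero.

*Step 2: eliminating time.* We look for an $N$-periodic matrix sequence $Y_k$ with mean zero, and a constant matrix $\hat E$, such that
$$(\bar D+E_k)(I+Y_{k-1})=(I+Y_k)(\bar D+\hat E).\tag{7}$$
For $N=1$, take $Y=0$ and $\hat E=E_1$.

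For $N\ge2$, give the space of $N$-periodic sequences in $\mathbb R^p$ the mean-square norm. Let $\iota$ be the isometric embedding of $\mathbb R^p$ as the constant sequences, and regard $Y$ as an operator from $\mathbb R^p$ to the zero-mean sequences. Define $(\mathcal Dy)_k=\bar Dy_{k-1}$ and $(\mathcal Ey)_k=E_ky_{k-1}$. With $\hat E=\iota'\mathcal E(\iota+Y)$, equation (7) becomes
$$Y\bar D-\mathcal DY=\mathcal E(\iota+Y)-(\iota+Y)\hat E.\tag{8}$$
If $\|Y\|\le1$, then $\|\hat E\|\le2\varepsilon$, and the right side has mean zero and norm at most $6\varepsilon$.

On zero-mean sequences, $\mathcal D$ is normal. Its eigenvalues are $ae^{2\pi\mathrm il/N}$, where $1\le l<N$ and $a\ge1/2$ is an eigenvalue of $\bar D$. Their distance from the spectrum of $\bar D$ is at least $\sin(\pi/N)\ge2/N$. By Lemma 2.2, inverting the left side of (8) defines a continuous map from the unit ball into the ball of radius $3C_0N\varepsilon\le1$. A fixed point of this map solves (7).

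*Step 3: the spectrum.* Suppose $(\bar D+\hat E)u=\lambda u$ with $u\ne0$. Then $\lambda^k(I+Y_k)u$ solves (6). The periodic factor has mean $u\neq0$, so $|\lambda|<1$. Lemma 2.1(b) now gives
$$\alpha\mu\le2\varepsilon(1+\lg p)\le16\,\theta\omega\lg p.\qquad∎$$

### B. A lower bound for long periods

We begin with a planar construction. Let $K=1+\lfloor1/(1-\rho)\rfloor$, so that $\tau\le K\le2+\tau$. For symmetric $2\times2$ matrices $\Lambda,S$, let $M(\Lambda,S)$ be the map $y_0\mapsto y_K$ defined by

$$z_0=0,\qquad y_k=\Lambda y_{k-1}+Sz_{k-1},\qquad z_k=\rho(Sy_{k-1}+\Lambda z_{k-1}).\tag{9}$$

The next lemma shows that such maps can exchange the two coordinate axes exactly.

**Lemma 4.3.** *Let $0<sK\le1/4$, $\delta=s^2\tau/50$, $\|\Lambda-I\|\le\delta$ and $\nu=\lceil5/(K\delta)\rceil$. Then $K\nu\le6/\delta$. There are symmetric $S_1,S_2,S_3$ of norm at most $s$ such that the matrices $M_b=M(\Lambda,S_b)$ satisfy $\|M_b\|\le e^{102K\delta}$ and*
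$$M_3^\nu M_2^\nu M_1^\nu\ \text{ is a positive multiple of }\begin{pmatrix}0&-1\\6&0\end{pmatrix}.$$
*If $\Lambda=I$, then in addition $1\le\det M_b\le(1+s)^K$.*

*Proof.* We have $\delta\le s/200$. Hence $K\nu\le6/\delta$ and $(1+s+\delta)^K\le1.3$.

The matrix $M(\Lambda,S)$ is the upper left block of $T(RT)^{K-1}$, where
$$T=\begin{pmatrix}\Lambda&S\\S&\Lambda\end{pmatrix},\qquad R=\operatorname{diag}(I,\rho I).$$
For $\|S\|\le s$, both $T$ and $R$ are positive definite, so $M(\Lambda,S)$ is symmetric positive definite. Submultiplicativity and telescoping give
$$\|M(\Lambda,S)\|\le1.3,\qquad\|M(\Lambda,S)-M(I,S)\|\le1.3K\delta.\tag{10}$$

For a complex number $w$ with $|w|\le1$, put
$$\Sigma(w)=\begin{pmatrix}\operatorname{Re}w&\operatorname{Im}w\\\operatorname{Im}w&-\operatorname{Re}w\end{pmatrix},\qquad S(w)=\frac s2\big(|w|I+\Sigma(w)\big).$$
Then $S(w)=s|w|uu'$ for a unit vector $u$, and $M(I,S(w))=I+\beta uu'$. Expanding the scalar version of (9) in powers of $s|w|$ gives $1\le1+\beta\le(1+s)^K$ and
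$$\beta\le\rho\sum_{j\ge1}\binom K{2j}s^{2j}\le\rho K^2s^2\le2Ks^2\tau=100K\delta.$$
With (10), this proves the asserted norm and determinant bounds for every $S(w)$.

If $|w|=1$, the quadratic term of the expansion gives
$$\beta\ge s^2\sum_{1\le j<l\le K}\rho^{l-j}\ge\binom K2s^2\rho^{K-1}\ge\frac{Ks^2\tau}{4e}\ge4.5K\delta.$$
Here we used $K-1\ge1/(2(1-\rho))$ and $\rho^{K-2}\ge1/e$. The latter follows from $\rho\ge1-1/(K-1)$.

A positive definite matrix $M$ is determined up to a positive factor by
$$\zeta(M)=\frac{M_{11}-M_{22}+2\mathrm iM_{12}}{\operatorname{tr}M}.$$
For $|w|=1$ and $M=M(\Lambda,S(w))$, (10) yields
$$\operatorname{Re}\big(\bar w\,\zeta(M)\big)=\frac{\operatorname{tr}(\Sigma(w)M)}{\operatorname{tr}M}\ge\frac{\beta-2.6K\delta}{2.6}>0.7K\delta.$$
By Brouwer's theorem, a continuous vector field on the disc that points outward on the boundary has a zero. Hence $w\mapsto\zeta(M(\Lambda,S(w)))$ takes every value of modulus at most $0.7K\delta$.

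Finally, consider the identity
$$P_3P_2P_1=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}\begin{pmatrix}14&22\\22&35\end{pmatrix}\begin{pmatrix}13&-8\\-8&5\end{pmatrix}=\begin{pmatrix}0&-1\\6&0\end{pmatrix}.$$
Each factor is positive definite, with condition number at most $(\operatorname{tr}P_b)^2/\det P_b<e^6$. Thus $|\zeta(P_b^{1/\nu})|\le\tanh(3/\nu)\le0.6K\delta$. We can therefore choose $S_b=S(w_b)$ so that $M_b$ is a positive multiple of $P_b^{1/\nu}$. ∎

We use these exchanges to carry every direction through the whole spectrum of $\bar D$.

**Proposition 4.3.** *Let $p\ge2$, $\theta\le1/2$, $\theta\tau p\le1$ and $N\theta^2\tau\ge2\cdot10^8$. Then $\mathcal K_N\ge\theta\tau p/102400$. Eight agents suffice.*

*Proof.* It is enough to treat finite $N$. Take $s=\theta/16$, so that $sK\le1/4$ and $\delta=\theta^2\tau/12800$. Apply Lemma 4.3 with $\Lambda=\operatorname{diag}(1,e^{-\delta})$.

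*The costs.* Set
$$\bar D=\operatorname{diag}(a_1,\dots,a_p),\qquad a_j=\exp\Big(\frac{(p-1)\delta}4-(j-1)\delta\Big).$$
For $l\in\{1,2\}$ and $b\in\{1,2,3\}$, let $S_{lb}$ be block diagonal, with block $a_jS_b$ on each pair $\{j,j+1\}$ such that $j\equiv l\pmod2$. On unpaired coordinates it is zero.

Choose six mutually orthogonal vectors $\chi_{lb}\in\{\pm1\}^8$ with zero sum, for instance from a Hadamard matrix. Define
$$D_i=\bar D+\sum_{l,b}\chi_{lb}(i)S_{lb}.$$
Then $\|D_i-I\|\le p\delta+6a_1s\le\theta/2$. Lemma 4.2 provides a shared strict saddle with
$$\frac\mu L=\frac{a_1-1}\theta\ge\frac{p\delta}{8\theta}=\frac{\theta\tau p}{102400}.$$

*The weights.* A *burst* of type $(l,b)$ consists of $K-1$ iterations with $W_k=J+\frac\rho8\chi_{lb}\chi_{lb}'$, followed by one iteration with $W_k=J$. These matrices are the $r$th powers of the admissible matrices $J+\frac\sigma8\chi_{lb}\chi_{lb}'$ and $J$.

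If a burst starts at consensus, the state keeps the form $\xi_i=y+\chi_{lb}(i)z$. By orthogonality, $(y,z)$ follows (9) with $(\bar D,S_{lb})$ in place of $(\Lambda,S)$, except that the last iteration resets $z$ to zero. The burst thus acts on consensus states by a block diagonal matrix. Its blocks are $a_j^KM_b$ on the pairs and $a_j^K$ on the unpaired coordinates.

A *sweep* of parity $l$ consists of $\nu$ bursts of type $(l,1)$, then $\nu$ of type $(l,2)$, then $\nu$ of type $(l,3)$. By Lemma 4.3 it exchanges the two axes of every pair of that parity. One period consists of $N-6K\nu$ iterations with $W_k=J$, followed by one sweep of each parity. This is possible because $N\ge15000/\delta$.

*Stability.* Let $Q$ be the action of one period on consensus states. Up to nonzero factors, $Q$ permutes the axes by a product in which every adjacent transposition occurs once. Such a product is a $p$-cycle. Hence $Q^p=\pm(\det Q)I$, and the spectral radius of $Q$ is $|\det Q|^{1/p}$.

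Each block satisfies $\det(a_j^KM_b)\le(a_ja_{j+1})^Ke^{205K\delta}$. A burst has at most $p/2$ such blocks, there are $6\nu$ bursts, and $6K\nu\delta\le36$. Therefore
$$|\det Q|^{1/p}\le e^{3690}(\det\bar D)^{N/p}=\exp\Big(3690-\frac{N(p-1)\delta}4\Big)<1.$$
The full period map of (2) has its range in the consensus subspace, so it has the same spectral radius. The saddle attracts. ∎

### C. A lower bound for every period

The next example uses the same consensus stage at every iteration.

**Proposition 4.4.** *There is an absolute constant $c_2>0$ such that $\mathcal K_1\ge c_2\min\{1,\theta\tau\lg p\}$ whenever $p\ge2$, $r\ge2$ and $\theta\le1/2$.*

*Proof.* Decreasing $\sigma$ only shrinks the class of networks, so we may assume $\theta\tau\lg p\le1$.

*The weights.* Let $m=\max\{4,\lfloor1/(2(1-\rho))\rfloor\}$ and $\phi=2\pi/m$, and index the agents by $\mathbb Z_m$. The shift $(P\xi)_i=\xi_{i+1}$ is a product of two reflections of $\mathbb Z_m$, which are symmetric permutation matrices. In each stage use the rounds $(1-\sigma)J+\sigma P_t$, where $P_1,P_2$ are these reflections and the remaining $P_t$ equal $I$. Then $R_k=R=\rho P$ on the zero-mean subspace.

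Put
$$\Omega=\sum_{l\ge1}\rho^le^{\mathrm il\phi}=\frac{\rho(e^{\mathrm i\phi}-\rho)}{|1-\rho e^{\mathrm i\phi}|^2}.$$
The choice of $m$ gives $1-\rho\le\phi\le5\pi(1-\rho)$. Since $|1-\rho e^{\mathrm i\phi}|^2\le2\phi^2$ and $\sin\phi\ge2\phi/\pi$, we obtain the first inequality in
$$\operatorname{Im}\Omega\ge\tau/50,\qquad\operatorname{Re}\Omega\le\tfrac18\operatorname{Im}\Omega.\tag{11}$$
The second is clear for $m=4$, where $\operatorname{Re}\Omega<0$. For $m\ge5$ it follows from $1-\rho\le1/(2m)$ and $\sin\phi\ge4/m$.

*The differences between the costs.* Let $H_{jl}=1/(\pi(l-j))$ for $j\ne l$, and $H_{jj}=0$. This skew-symmetric $p\times p$ matrix is a section of the Toeplitz operator with symbol $\mathrm i(1-t/\pi)$ on $(0,2\pi)$, so $\|H\|\le1$. Let $\Pi$ reverse the order of the coordinates. Since $\Pi H\Pi=-H$, the matrices
$$T_i=\Pi\big(\cos(i\phi)I+\sin(i\phi)H\big)$$
are symmetric. They have norm at most one and sum to zero. Moreover,
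$$\frac1m\sum_iT_iT_{i+l}=\tfrac12\cos(l\phi)(I+H'H)+\sin(l\phi)H.$$

We take $D_i=\bar D+sT_i$ with $s=\epsilon\theta$. The absolute constant $\epsilon$ and the matrix $\bar D$ are chosen below. The operator $F$ does not depend on $\bar D$, and $\|F\|\le s$. Let $X_0=\sum_{l\ge1}R^lF$. Then $X_0=R(F+X_0)$, $\|X_0\|\le s\tau$, and
$$F'X_0=s^2\Big[\tfrac12(\operatorname{Re}\Omega)(I+H'H)+(\operatorname{Im}\Omega)H\Big].$$

For a real matrix $E$, define $\Psi(E)=\Gamma(E^{\rm a})-E^{\rm s}$. This matrix is symmetric, $E+\Psi(E)$ is strictly upper triangular, and $\|\Psi(E)\|\le2(\lg p)\|E\|$. For $u=\mathbf 1/\sqrt p$, (11) gives
$$u'\Psi(F'X_0)u\ge s^2\operatorname{Im}\Omega\Big(\frac2\pi\sum_{j=2}^p\frac1j-\frac18\Big)\ge3c_1\Delta,\qquad\Delta:=s^2\tau\lg p.\tag{12}$$
Here $c_1\in(0,1)$ is absolute, because the bracket is positive for all $p\ge2$ and grows logarithmically. Fix $\epsilon=c_1/28$. Then $s\le\epsilon$, $s\tau\le\epsilon$ and $\Delta\le\epsilon s$.

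*The average cost.* Let $\mathcal B$ be the ball $\|X-X_0\|\le c_1s\tau/2$ of operators from $\mathbb R^p$ to the zero-mean subspace. For $X\in\mathcal B$, define
$$\bar D=(1-c_1\Delta)I+\Psi(F'X),\qquad Z=\bar D+F'X.$$
The matrix $Z$ is triangular, with all diagonal entries equal to $1-c_1\Delta$. On the other hand, (12) gives
$$u'\bar Du\ge1+c_1\Delta.\tag{13}$$
Since $\|X\|\le2s\tau$, we have $\|\bar D-I\|\le5\Delta$ and $\|Z-I\|\le7\Delta\le s$. It follows that $\|D-I\|\le2s\le\theta/2$, $\|Z^{-1}\|\le2$ and $\|Z^{-1}-I\|\le2s$.

Consider the continuous map $\mathcal F(X)=R(F+D_\perp X)Z^{-1}$. We have
$$\mathcal F(X)-X_0=R(X-X_0)+R\big[(F+X)(Z^{-1}-I)+(D_\perp-I)XZ^{-1}\big].$$
The bracket has norm at most $2s^2+12s^2\tau\le14\epsilon s=c_1s/2$. Since $\rho\tau+\rho=\tau$, the map $\mathcal F$ preserves $\mathcal B$. Choose a fixed point $X$, and use the corresponding $\bar D$.

*Stability.* In the coordinates $(y,z-Xy)$, the recursion (3) is block triangular, with diagonal blocks $Z$ and $RD_\perp-XF'$. The first has spectral radius $1-c_1\Delta$. The second has norm at most
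$$\rho(1+2s)+2s^2\tau\le\rho+(1-\rho)(2\epsilon+4\epsilon^2)<1.$$
By Lemma 4.2 and (13), we obtain an attracting shared saddle with $\mu/L\ge c_1\Delta/\theta=c_1\epsilon^2\theta\tau\lg p$. ∎

### D. Curvature thresholds and the number of rounds

We now combine the four propositions.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge2$, $r\ge2$, $0<\theta\le1/2$, $0<\sigma<1$ and $1\le N\le\infty$. Then*
$$c\min\{1,\theta\tau\lg p\}\le\mathcal K_N\le\min\{1,5\theta\tau p\}.\tag{14}$$
*Moreover:*

*(a) if $N\theta^2\tau\le c$, then $\mathcal K_N\le\min\{1,20\,\theta\tau\lg p\}$;*

*(b) if $N\theta^2\tau\ge C$, then $\mathcal K_N\ge c\min\{1,\theta\tau p\}$.*

*The lower bounds hold for every prescribed polyhedral $h$ and every point of active dimension $p$.*

*Proof.* Since $\mathcal K_N\ge\mathcal K_1$, (14) follows from Propositions 4.1 and 4.4. Part (a) is Proposition 4.2.

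For (b), Proposition 4.4 suffices if $\theta\tau>1/2$. Otherwise apply Proposition 4.3 in dimension $p_0=\min\{p,\lfloor1/(\theta\tau)\rfloor\}\ge2$, for which $\theta\tau p_0\ge\frac12\min\{1,\theta\tau p\}$. Extend every $D_i$ by the block $(1-\theta/2)I$ on the remaining coordinates. The recursion (2) contracts on those coordinates.

The last assertion follows from Lemma 4.2. ∎

**Theorem 4.2.** *Fix $\theta\in(0,1/2]$, $\sigma\in(0,1)$ and $\gamma\in(0,c)$. The least $r\ge2$ for which $\mathcal K_N\le\gamma$ is*
$$r^*(p,N)=\frac{\log\min\{p,\;N+\log p\}}{\log(1/\sigma)}+O(1).$$
*The error is bounded in terms of $\theta,\sigma,\gamma$ only, uniformly in $p\ge2$ and $1\le N\le\infty$.*

*Proof.* Put
$$\Xi=\min\{p,\max\{N,\lg p\}\}=\max\{\lg p,\min\{p,N\}\}.$$
If $\tau\Xi$ is small enough in terms of $\theta$ and $\gamma$, then either $\tau p$ is small, or both $\tau N$ and $\tau\lg p$ are small. By (14) or Theorem 4.1(a), $\mathcal K_N\le\gamma$.

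If $\tau\Xi$ is large enough, then either $\tau\lg p$ is large, or both $\tau p$ and $\tau N$ are large. By (14) or Theorem 4.1(b), $\mathcal K_N\ge c>\gamma$.

It remains to note that $\sigma^r\le\tau\le\sigma^r/(1-\sigma)$, and that $\Xi$ is within an absolute factor of $\min\{p,N+\log p\}$. ∎

**Remark 4.1.** Suppose that $A(t)$ is constant and positive semidefinite. Then $W_k=W\succeq J$, and the spectral radius of $WD$ is
$$\lambda_{\max}(D^{1/2}WD^{1/2})\ge\lambda_{\max}(D^{1/2}JD^{1/2})=1+\alpha\mu.$$
So no strict saddle attracts, in agreement with [9]. The trapping above is caused by the variation of the weights.

**Remark 4.2.** In both constructions all entries of all $A(t)$ are positive. If $h$ is finite-valued, the examples satisfy all assumptions of [1] on the costs and the network. Attraction persists under small changes of the matrices $D_i$ and small periodic changes of the weights. In particular, mixing each $A(t)$ of Proposition 4.3 with a little of $J+\sigma(I-J)$ makes all weights positive definite. Each of these matrices, if held fixed, would leave the saddle unstable. We do not claim that this robustness is uniform in $p$.

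Finally, we return to the growing schedule.

**Theorem 4.3.** *Let $\alpha<1/L$ and $r_k\to\infty$, as in [1].*

*(a) For every nondegenerate strict saddle, the null-set conclusion of Proposition 4.1 holds for all sufficiently large $k_0$.*

*(b) If $h=0$ and every $A(t)$ is invertible, then the initial points from which the agents converge to a strict saddle form a null set in $\mathbb R^{mn}$.*

*Proof.* Part (a) follows from $\|W_k-J\|\to0$.

For (b), the interiors of the balls $V$ from (a) cover the set of strict saddles. Take a countable subcover. A trajectory converging to a strict saddle eventually stays in $V^m$ for one of these balls. It therefore visits one of countably many null sets, indexed by the ball and the time.

Each local gradient step is a $C^1$ diffeomorphism because $\alpha L<1$, and each $W_k$ is invertible. The preimages of these null sets at time zero are thus null. ∎

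## V. Example

We give an exact example showing that invertibility is needed in Theorem 4.3(b).

**Proposition 5.1.** *Fix $\theta\in(0,1)$, any schedule $r_k\ge1$, and any ball in $\mathbb R^2$. There is an instance with $16$ agents and $h=0$, satisfying the assumptions of [1] on the costs and the network, in which $0$ is a strict local maximizer of every $g_i$. From all initial points in the ball, every agent reaches $0$ in finitely many iterations.*

*Proof.* Apply Lemma 4.3 with $\rho=1/2$, $K=3$, $s=\theta/20$ and $\Lambda=I$. Put $a=1+\theta/4$. Give the first eight agents the matrices
$$D_i=a\Big(I+\sum_{b=1}^3\chi_b(i)S_b\Big),$$
where the $\chi_b\in\{\pm1\}^8$ are orthogonal and have zero sum. Their eigenvalues lie in $[a(1-3s),a(1+3s)]\subset(1,1+\theta/2]$.

One sweep within this group acts on its consensus states by an antidiagonal matrix $Q$. Two sweeps take $k_1=6K\nu$ iterations and act by $Q^2=-(\det Q)I$. Define $b_0>0$ by $b_0^{k_1+1}=a\det Q$. The determinant bound of Lemma 4.3 gives $a\le b_0\le a(1+s)$. Give the other eight agents $D_i=b_0I$. All $D_i$ satisfy $D_i\succ I$, so all local Hessians at $0$ are negative definite.

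Average globally in the first iteration, and call the resulting common value $y$. During the next $k_1$ iterations keep the groups disconnected. The first group performs two sweeps, and the second averages internally. Each of these stages is realized with $r_k$ equal rounds, by replacing $\rho$ with $\rho^{1/r_k}$.

From then on, average globally. The first such iteration produces
$$\tfrac12\big(-a\det Q+b_0^{k_1+1}\big)y=0.$$
Only finitely many rounds differ from $J$, so the network assumptions hold. Apply Lemma 4.2 with a ball large enough to contain all these trajectories. ∎

## VI. Conclusion

Over time-varying networks, the length of the consensus stage affects which critical points are stable, even where a short stage causes no bias. The largest negative curvature of an attracting saddle is logarithmic in the active dimension for short periods and linear for long ones. The transition occurs at a period of order $1/(\theta^2\tau)$. The number of rounds must therefore grow like $\log\log p$ for a fixed period, and like $\log p$ under arbitrary switching. We have not optimized the constants, and for $c<N\theta^2\tau<C$ we have only the bounds (14). Whether the transition occurs at a single critical value of $N\theta^2\tau$ remains open.
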